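# Automatic Implicit Differentiation of Convex Problems without Invertibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation computes the Jacobian of an optimization problem solution from optimality conditions $F(x,\theta)=0$. It requires $\partial_1F$ to be invertible. Convex problems can violate this requirement at every parameter, and the usual least-squares fallback can then be wrong. In this paper, we show that a suitable $F$ can be generated automatically. We consider problems with a linear objective, convex constraint functions that are analytic or are roots of analytic equations, and an analytic monotone equation. From a single primal solution, a randomized procedure produces a program $F$ whose Jacobian is singular only along the solution set. In exact real arithmetic, the cost is polynomial in the size and degree of the data, even when the solution has exponential multiplicity. For non-polynomial data, orders of vanishing replace the degree. No constraint qualification, strict complementarity or second-order condition is needed. When the solution is unique, implicit differentiation of $F$ returns its exact Jacobian at almost every parameter where that Jacobian exists. At such parameters, a sufficiently accurate approximate solution gives a Jacobian error linear in the solution error.

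## 1 Introduction

Derivatives of optimization problem solutions are the basis of bi-level learning and of optimization layers [1, 2]. Blondel et al. [5] made their computation modular. Any solver finds $x^\star(\theta)$, the user writes optimality conditions $F$, and automatic differentiation (autodiff) sets up the linear system

$$
AJ=B,\qquad A=-\partial_1F(x^\star(\theta),\theta),\quad B=\partial_2F(x^\star(\theta),\theta).\tag{1}
$$

If $A$ is invertible, then $J=\partial x^\star(\theta)$, and [5, Theorem 1] bounds the error caused by an inexact solve. For singular $A$, they mention least squares as a heuristic and leave the theory to future work.

Singularity is not confined to exceptional parameters. For $q\ge2$, consider

$$
\min_x\ x_{q+1}\quad\text{subject to}\quad (x_1-\theta)^2\le x_2,\quad x_2^2\le x_3,\ \dots,\ x_q^2\le x_{q+1}.\tag{2}
$$

This problem is convex and strictly feasible, with the unique solution $(\theta,0,\dots,0)$. Yet the Karush–Kuhn–Tucker (KKT) conditions give $B=0$ for every $\theta$, so the minimum-norm solution of (1) is $J=0$ (see §4).

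Existing extensions do not cover this situation. Nonsmooth implicit differentiation [6] retains an invertibility assumption, and geometric reductions of conic layers [17] rely on regularity assumptions. Manifolds of solutions can be handled when the Hessian is nonsingular in the normal directions [3]. The adjoint formula of [7] dispenses with uniqueness, but it concerns the optimal value and assumes a constraint qualification. For degenerate semidefinite programs, [12] constructs equations with an isolated real solution, which may still be singular.

The general remedy for a singular root is **deflation**, which adds equations until the Jacobian becomes injective [10, 11, 13, 14]. The cost bounds of these methods grow with the multiplicity of the root, which is exponential in $q$ for (2). Moreover, iterated deflation differentiates equations that were themselves obtained by differentiation, so their size can multiply at every step.

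In this work, we show that convexity removes both obstacles. We make the following contributions.

- We give a procedure that **generates the optimality mapping** $F$ from the problem data and a primal solution, using only Taylor-mode autodiff and linear algebra. Its arithmetic cost is polynomial in the problem size and in two order bounds on the individual data functions. For (2), these bounds are $1$ and $2$.
- We prove that $\partial_1F$ is **singular only along the solution set**. The result covers analytic convex programs, analytic monotone equations, and conic programs over closed convex semialgebraic cones with nonempty interior.
- For unique solutions, we prove that (1) gives the **exact Jacobian** at almost every parameter where it exists, and we obtain a local **linear precision guarantee** without a conditioning assumption.

Treating vanishing rank conditions as new equations is the central idea of deflation, and our signatures are analogous to the deflation sequences of [11]. Anisotropic rescaling along a linear flag appears in Schulz's normal form for convex functions of finite type [16]. Taking weighted leading parts of vector fields is the nilpotent approximation of sub-Riemannian geometry [4]. The new ingredients are a flag iteration that never differentiates its own output, and the proof that convexity makes this iteration sufficient.

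**Notation.** We write $\partial_i$ and $\nabla_i$ for the Jacobian and gradient in the $i$-th argument. Analytic means real analytic. For a nonempty set $C$, we let $\operatorname{lin}C=\operatorname{span}(C-C)$. We identify an affine vector field $E(y)=a+My$ with $(a,M)\in\mathbb R^d\times\mathbb R^{d\times d}$. For a linear space $\mathcal E$ of such fields and a subspace $V$, we let $\mathcal E(V)=\operatorname{span}\{E(v):E\in\mathcal E,\ v\in V\}$.

## 2 Automatic deflation

### 2.1 General principles

**Problem class.** Let $\mathcal X\subseteq\mathbb R^d$ be open and convex, and let $\Theta\subseteq\mathbb R^n$ be open. We consider

$$
\operatorname{Sol}(\theta)=\operatorname*{argmin}_{x\in\mathcal X}\ c(\theta)^\top x\quad\text{subject to}\quad g_i(x,\theta)\le0\ \ (1\le i\le q),\quad \Phi(x,\theta)=0.\tag{3}
$$

We make two assumptions throughout.

- **(A1)** The maps $c$ and $\Phi:\mathcal X\times\Theta\to\mathbb R^d$ are analytic, and $\Phi$ is monotone in $x$, that is, $\langle\Phi(x,\theta)-\Phi(x',\theta),x-x'\rangle\ge0$.
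- **(A2)** Each $g_i(\cdot,\theta):\mathcal X\to\mathbb R$ is convex. There is an analytic $P_i:\mathcal X\times\Theta\times\mathbb R\to\mathbb R$ such that $P_i(x,\theta,g_i(x,\theta))=0$ and $P_i(x,\theta,\cdot)\not\equiv0$ for all $(x,\theta)$.

The $g_i$ need not be smooth, and $c$ or $\Phi$ may be zero. A nonlinear objective is handled with an epigraph variable. The user supplies $c$, $\Phi$ and the $P_i$ as branch-free programs of total length $L$. These may use arithmetic, $\exp$, $\log$ and square roots, each at points where it is analytic.

**Test functions.** Fix $\theta$ and omit it from the notation. Given an integer $r\ge1$, the *test functions* are the following functions of a pair of points $(z,z')$:

$$
\frac1{j!}\,\partial_\lambda^jP_i(z,\lambda)\Big|_{\lambda=0}\ \ (0\le j\le r),\qquad \Phi_l(z)\ \ (1\le l\le d),\qquad \langle\Phi(z),z'-z\rangle,\qquad c^\top(z'-z).\tag{4}
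$$

**Definition 1.** Positive integers $(r,m)$ are **order bounds** at a solution $\bar x$ if the following hold.

1. For every active constraint, $P_i(\bar x,\cdot)$ vanishes at $0$ to order at most $r$.
2. Along every line through $(\bar x,\bar x)$, each test function either vanishes identically near that point or vanishes there to order at most $m$.

Order bounds always exist. Assumption (A2) gives $r$. By Hilbert's basis theorem, the ideal generated by the homogeneous Taylor components of a test function is generated by finitely many of them, which gives $m$. For polynomial data of degree at most $D$, one can take $(r,m)=(D,D+1)$. These bounds concern each function separately. They place no restriction on how the constraints interact.

**Flags and curves.** The procedure maintains a flag of subspaces

$$
0=V_0\subseteq V_1\subseteq\dots\subseteq V_{d+1}\subseteq\mathbb R^d
$$

and a linear space $\mathcal E$ of affine vector fields. Informally, $\mathcal E$ contains the infinitesimal motions of the point and the flag that have not yet been ruled out.

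We call a curve $\gamma(t)=\sum_{j=1}^{d+1}t^jv_j$ *admissible* if $v_j\in V_j$ for all $j$. The *stabilizer* of the flag is $\mathcal S=\{(0,M):MV_j\subseteq V_j\text{ for all }j\}$. At a base point $x$, the derivative of a test function $\psi$ along a field $E$ is

$$
(E\psi)(y,y')=\nabla_1\psi(x+y,x+y')^\top E(y)+\nabla_2\psi(x+y,x+y')^\top E(y').
$$

**The procedure.** The input is $(x,\theta,r,m)$. Let $K=dm+1$. Start with $V_1=\dots=V_{d+1}=\mathbb R^d$, and let $\mathcal E$ consist of all affine fields. Repeat the following round until it leaves the flag unchanged.

1. For each test function $\psi$, find the largest $k_\psi\le K$ such that $\psi(x+\gamma(t),x+\gamma'(t))=O(t^{k_\psi})$ for all admissible curves $\gamma,\gamma'$.
2. Replace $\mathcal E$ by the space of $E\in\mathcal E+\mathcal S$ such that $(E\psi)(\gamma(t),\gamma'(t))=O(t^{k_\psi})$ for all $\psi$ and all admissible $\gamma,\gamma'$.
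3. Simultaneously for $0\le j\le d$, replace $V_{j+1}$ by $V_j+\mathcal E(V_j)$.

The **signature** of $(x,\theta)$ lists, for every round, the integers $k_\psi$ and the dimensions of $\mathcal E+\mathcal S$, of $\mathcal E$ and of the $V_j$. It does not depend on any choice of bases.

**Implementation details.** In each round, we replace "all admissible $\gamma,\gamma'$" by $d^2+d$ independent random pairs, with Gaussian coordinates in the current bases of the $V_j$. Taylor-mode autodiff [9] supplies the coefficients in $t$.

Every remaining step computes the image or kernel of a matrix $Z$. We use Gaussian elimination, pivoting on the first nonzero entry. After reordering rows and columns, this finds a maximal invertible block $Z_{11}$. The image basis, kernel basis and Schur complement are, respectively,

$$
\begin{bmatrix}Z_{11}\\ Z_{21}\end{bmatrix},\qquad
\begin{bmatrix}-Z_{11}^{-1}Z_{12}\\ I\end{bmatrix},\qquad
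Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}.\tag{5}
$$

**Recording the optimality mapping.** Run the procedure at a solution $(\bar x,\bar\theta)$. Then freeze its random numbers, its pivots, the orders $k_\psi$ and the number of rounds. What remains is a branch-free program in $(x,\theta)$. We define $F(x,\theta)$ as the list of its following intermediate values, over all rounds:

- the coefficients of $t^k$, for $k<k_\psi$, in $\psi(x+\gamma(t),x+\gamma'(t))$, for every test function and sampled pair;
- the entries of all the Schur complements in (5).

The mapping $F$ is analytic near $(\bar x,\bar\theta)$ and vanishes at that point. It generally has more than $d$ components, so (1) is now an overdetermined system.

### 2.2 Examples

Table 1 lists common building blocks. There, $y$, $s$, $z$ and the symmetric matrix $Y$ are affine in $x$. When blocks are combined, one takes the largest $r$ and the largest $m$.

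**Table 1.** Supplied functions and order bounds. Only a primal solution is needed in every case.

| Building block | Supplied function | $(r,m)$ |
|---|---|---|
| Convex polynomial $g$ of degree $D$ | $\lambda-g$ | $(1,D)$ |
| Sum $g$ of convex quadratic, logistic and log-sum-exp terms | $\lambda-g$ | $(1,2)$ |
| Second-order cone, $\Vert y\Vert\le s$ | $(\lambda+s)^2-\Vert y\Vert^2$ | $(2,2)$ |
| Semidefinite constraint $Y\succeq0$ of size $D$ | $\det(Y+\lambda I)$ | $(D,D)$ |
| Cone constraint $z\in\mathcal K$, boundary polynomial $\varphi$ of degree $D$ | $\varphi(z+\lambda e)$ | $(D,D)$ |
| Monotone polynomial equation of degree $D$ | $\Phi$ | $(1,D+1)$ |

**Analytic convex programs.** Any analytic convex $g$ satisfies (A2) with $P=\lambda-g$. For the second row of the table, the restriction of $g$ to a line is either affine or has positive second derivative, so $m=2$.

**General cones.** Let $\mathcal K$ be a closed convex semialgebraic cone with nonempty interior, other than the whole space. Its boundary lies in the zero set of a nonzero homogeneous polynomial $\varphi$. Choose $e\in\operatorname{int}\mathcal K$ with $\varphi(e)\ne0$. Then

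$$
g=\min\{\lambda:z+\lambda e\in\mathcal K\}
$$

is finite and convex, and $g\le0$ exactly when $z\in\mathcal K$. It satisfies (A2) with $P=\varphi(z+\lambda e)$. This covers all hyperbolic programs, as well as cones with no semidefinite representation [15]. The cost depends on the degree of $\varphi$ and on the length of a program for it.

**Roots and fixed points.** With $c=0$ and $q=0$, problem (3) is a monotone equation. Examples are saddle points of analytic convex-concave functions, and fixed points of an analytic nonexpansive map $T$, for which $\Phi=x-T(x,\theta)$.

**Current limitations.** We count exact real operations, elementary function evaluations, Gaussian draws and zero tests. The polynomial has high degree, and we make no claim about bit complexity or practical speed. Some dependence on the order is unavoidable for methods that only inspect derivatives at the solution. Indeed, for $\Phi=(x-a\theta)^k$ with $k$ odd, all derivatives of order below $k$ vanish at the solution, whatever the slope $a$.

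## 3 Jacobian guarantees

Our main result says that the generated mapping is as regular as the solution set allows. All proofs are in Appendix A.

**Theorem 1 (Regular optimality mapping).** *Assume (A1) and (A2). Let $\bar x\in\operatorname{Sol}(\bar\theta)$, with order bounds $(r,m)$. With probability one, the following hold.*

1. *The procedure stops after at most $d(d+1)+1$ rounds. Its operation count and the length of $F$ are at most $L\cdot\operatorname{poly}(d,q,r,m)$.*
2. *The mapping $F$ vanishes at every point near $(\bar x,\bar\theta)$ with the same signature.*
3. *We have*
$$
\ker\partial_1F(\bar x,\bar\theta)\subseteq\operatorname{lin}\operatorname{Sol}(\bar\theta).
$$
*In particular, $\partial_1F(\bar x,\bar\theta)$ is injective if the solution is unique.*

Theorem 1 holds at every parameter. For fixed $(r,m)$ there are only finitely many signatures, so part 2 forces $F$ to carry the correct first-order information at almost every parameter.

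**Theorem 2 (Exactness almost everywhere).** *Assume (A1) and (A2). Let $A=-\partial_1F$ and $B=\partial_2F$ be evaluated at the solution from which $F$ is generated, using any valid order bounds.*

1. *Let $x(\theta)\in\operatorname{Sol}(\theta)$ be any selection on an open set. At almost every $\theta$ where it is differentiable, $A\,\partial x(\theta)=B$ with probability one.*
2. *Suppose that $c$, $\Phi$, the $g_i$ and the $P_i$ are definable in an o-minimal structure, for instance semialgebraic or built with $\exp$ and $\log$. Then, for almost every $\theta$ and every $\bar x\in\operatorname{Sol}(\theta)$, there is a local $C^1$ selection through $\bar x$ such that $A\,\partial x(\theta)=B$ with probability one.*

*In both cases, every solution $J$ of $AJ=B$ satisfies $QJ=Q\,\partial x(\theta)$ for each linear map $Q$ that is constant on $\operatorname{Sol}(\theta)$. If $\operatorname{Sol}(\theta)$ is a single point, then $J=\partial x(\theta)$.*

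Thus least squares is exact for the generated mapping. The statement about $Q$ covers reformulations in which auxiliary variables are not unique but the output is.

An exceptional set cannot be avoided. The problem $\min|x|$ subject to $\theta^2x=a\theta^3$ has the solution $a\theta$ for every $\theta$. At $\theta=0$, neither the data nor their first derivatives in $\theta$ depend on $a$.

We finally consider inexact solvers. Write $J(x,\theta)=A(x,\theta)^\dagger B(x,\theta)$, where $\dagger$ denotes the pseudoinverse.

**Corollary 1 (Jacobian precision).** *Assume (A1) and (A2). Let $\theta$ be a parameter at which the solution $x^\star$ is unique and the conclusion of Theorem 2 holds. Fix order bounds. For almost every choice of the random numbers, there are $\eta_0,C>0$ with the following property.*

*Suppose $\|\hat x-x^\star\|\le\eta\le\eta_0$. Run the procedure at $\hat x$, and in zero tests treat numbers of magnitude at most $\sqrt\eta$ as zero. Then it returns the same program $F$ as at $x^\star$, and*

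$$
\|J(\hat x,\theta)-\partial x^\star(\theta)\|\le C\|\hat x-x^\star\|.
$$

*Moreover, the Gauss–Newton step $x^+=\hat x+A(\hat x,\theta)^\dagger F(\hat x,\theta)$ satisfies $\|x^+-x^\star\|\le C\|\hat x-x^\star\|^2$.*

The first bound has the form of [5, Theorem 1], with no invertibility assumption on the original optimality conditions. The constants depend on the instance and on the random numbers, and we do not bound them uniformly.

## 4 A worked example

**Failure of the KKT conditions.** In (2), the multipliers satisfy $\nu_q=1$ and $\nu_j=2\nu_{j+1}x_{j+1}$, so $\nu_1=0$ at the solution. The parameter occurs only in the equations

$$
2\nu_1(x_1-\theta)=0,\qquad \nu_1\big((x_1-\theta)^2-x_2\big)=0.
$$

Hence $B=0$. Knowing the active set does not remove the singularity. Imposing all constraints as equalities and eliminating the other variables leaves $(x_1-\theta)^{2^q-1}=0$.

**The generated mapping.** Take $q=2$. In coordinates $y$ centered at the solution, the constraint functions are $y_1^2-y_2$ and $y_2^2-y_3$. The flags consist of coordinate subspaces. We describe them by weights, the weight of $y_i$ being the first $j$ for which $V_j$ contains the $i$-th axis. Step 2 imposes the following conditions on $E=(a,M)$.

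| Round | Weights | Orders of the constraints | New conditions |
|---|---|---|---|
| 1 | $(1,1,1)$ | $1,\ 1$ | $a_2=a_3=0$ |
| 2 | $(1,2,2)$ | $2,\ 2$ | $M_{21}=2a_1,\ M_{31}=0$ |
| 3 | $(1,2,3)$ | $2,\ 3$ | $M_{32}=0$ |
| 4 | $(1,2,4)$ | $2,\ 4$ | $M_{21}=0$ |

After four rounds we have $a=0$, so every motion of the solution has been ruled out. The signature is the same for all $\theta$. By Theorem 1, system (1) has the unique solution $J=(1,0,0)^\top$ at every parameter.

## 5 Conclusion

For convex problems satisfying (A1) and (A2), a singular linear system at a unique solution reflects the choice of optimality conditions. We showed that better conditions can be generated from a primal solution, at an arithmetic cost polynomial in the problem size and order bounds. They give the exact Jacobian at almost every parameter where it exists. A fast and numerically stable implementation remains open.

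## Appendix A: Proofs

Let $U$ be the last member $V_{d+1}$ of the final flag. We prove parts 1 and 2 of Theorem 1 in §A.1. Part 3 follows from the two inclusions

$$
\ker\partial_1F\subseteq U\quad(\text{§A.2}),\qquad U\subseteq\operatorname{lin}\operatorname{Sol}\quad(\text{§A.3 and §A.4}).
$$

Convexity and monotonicity are used only in §A.4.

### A.1 Termination, sampling and signatures

**Lemma 1.** *In every round, $\mathcal E(V_j)\subseteq V_{j+1}$ for $0\le j\le d$. The new flag $V'$ satisfies*

$$
V_j\subseteq V'_{j+1}\subseteq V_{j+1}.\tag{6}
$$

*At termination, $V_{j+1}=V_j+\mathcal E(V_j)$ for $0\le j\le d$, and $U=V_d$ satisfies $\mathcal E(U)\subseteq U$.*

*Proof.* The inclusions $\mathcal E(V_j)\subseteq V_{j+1}$ hold initially. They survive adding $\mathcal S$ and passing to a subspace, which gives (6). Since $V'_j\subseteq V_j$, the new subspaces are nested, and $\mathcal E(V'_j)\subseteq\mathcal E(V_j)\subseteq V'_{j+1}$. This completes the induction.

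At termination, step 3 changes nothing, which is the stated recursion. Once two consecutive members agree, all later ones agree. By a dimension count, $V_d=V_{d+1}$. ∎

**Sampling is exact.** If $k_\psi<K$, the coefficient of $t^{k_\psi}$ is a nonzero polynomial in the coordinates of the curves. It is almost surely nonzero at the first sample, so step 1 is correct.

In step 2, suppose that the samples drawn so far admit a field $E\in\mathcal E+\mathcal S$ that violates the full conditions. One of the relevant coefficients of $E\psi$ is then a nonzero polynomial in the coordinates of the curves. The next sample almost surely excludes $E$, and so lowers the dimension of the solution space. This dimension is at most $d^2+d$, so that many samples suffice. From now on, we work on the probability-one event that all rounds are correct.

**Proof of Theorem 1, part 1.** By (6), every round except the last lowers $\sum_j\dim V_j$, which starts at $d(d+1)$.

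A round evaluates the supplied programs and their $x$-gradients in power series truncated at order $K$ in $t$ and order $r$ in $\lambda$, along $d^2+d$ pairs of curves. Each operation on such series costs $\operatorname{poly}(K,r)$. The round also performs $O(d)$ eliminations, on matrices whose dimensions are polynomial in $d,q,r,K$. Earlier results enter only as numerical inputs and are never differentiated. The costs of the rounds therefore add. ∎

**Proof of Theorem 1, part 2.** Let $(x,\theta)$ have the same signature, and be close enough for all frozen pivot blocks to remain invertible. We show by induction along the program that its outputs vanish and that it computes the correct subspaces for $(x,\theta)$.

The sampled curves are admissible and the orders $k_\psi$ are unchanged, so the recorded Taylor coefficients vanish. For an elimination that involves no sampling, the rank is determined by the signature and thus equals the size of the pivot block. The Schur complement is then zero, and (5) gives the correct bases.

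The sampled system in step 2 is a subsystem of the full one. The rank of the full system is determined by the signature, and again equals the size of the pivot block. Since this block lies in the sampled system, both systems have the same rank and kernel. The Schur complement is zero here too. ∎

### A.2 The kernel lies in $U$

**Lemma 2.** *If $\partial_1F(\bar x,\bar\theta)h=0$, then $h\in U$.*

*Proof.* Run the frozen program at $(\bar x+\varepsilon h,\bar\theta)$ over the dual numbers $\mathbb D=\mathbb R[\varepsilon]/(\varepsilon^2)$. Its output is $F+\varepsilon\,\partial_1F\,h=0$.

All pivot blocks are invertible over $\mathbb D$, and all Schur complements vanish. The formulas (5) therefore give bases of the exact images and kernels over $\mathbb D$, and these modules are direct summands. In particular, each round has a flag of direct summands $V_j^\varepsilon\subseteq\mathbb D^d$ that reduces to the real flag modulo $\varepsilon$. The proof of (6) only uses that step 2 returns a submodule of $\mathcal E+\mathcal S$. Hence (6) also holds over $\mathbb D$.

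Say that a real field $E=(h,M)$ *moves* the current flag if

$$
V_j^\varepsilon=\{v+\varepsilon(Mv+w):v,w\in V_j\}\quad\text{for all }j.
$$

Every chain of direct summands has such a field. To construct it, choose a real basis $(b_i)$ adapted to the reduced chain. Lift each $b_i$ to an element $b_i+\varepsilon b_i'$ of the smallest member whose reduction contains it, and set $Mb_i=b_i'$. Two fields moving the same flag differ by an element of its stabilizer, because $\varepsilon w\in V_j^\varepsilon$ implies $w\in V_j$.

We claim that, after step 2 of each round, every field moving the current flag belongs to the real space $\mathcal E$.

First, such a field lies in $\mathcal E+\mathcal S$ before step 2. This is trivial in the first round. In a later round, (6) shows that the previous and current flags together form one chain. A field moving this chain belongs to $\mathcal E$ by induction. Every field moving the current flag differs from it by an element of $\mathcal S$.

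Second, such a field $E$ satisfies the conditions of step 2. By the definition of moving, the points of a sampled curve over $\mathbb D$ have the form

$$
\bar x+\gamma+\varepsilon\big(E(\gamma)+\zeta\big),
$$

where $\gamma$ is the real sampled curve and $\zeta$ is a real admissible curve. Along a sampled pair, the coefficient of $\varepsilon$ in $\psi$ is therefore

$$
(E\psi)(\gamma,\gamma')+\frac{d}{ds}\Big|_{s=0}\psi(\bar x+\gamma+s\zeta,\ \bar x+\gamma'+s\zeta').
$$

This sum is $O(t^{k_\psi})$ because the output of $F$ vanishes. Its second term is $O(t^{k_\psi})$ because the two curves are admissible for every $s$. Thus $E$ satisfies the sampled conditions, and the claim follows.

In the last round, the claim gives $h=E(0)\in\mathcal E(V_0)\subseteq V_1\subseteq U$. ∎

### A.3 Symmetry of the final flag

Fix $\theta=\bar\theta$. We may assume $U\neq0$. Let $\Pi_j$ be the orthogonal projector onto $U_j=V_j\cap V_{j-1}^\perp$, so that $U=U_1\oplus\dots\oplus U_d$. Define dilations of $U$ by

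$$
\delta_t=\sum_{j=1}^dt^j\Pi_j.
$$

Call a test function *null* if it vanishes on $(\bar x+U)^2$ near $(\bar x,\bar x)$. Any other test function has an expansion

$$
\psi(\bar x+\delta_tu,\ \bar x+\delta_tu')=t^k\big(p_\psi(u,u')+O(t)\big),\tag{7}
$$

where the *initial form* $p_\psi$ is a nonzero polynomial. By analyticity, the remainder estimate holds in $C^1$ on compact sets. Also, $p_\psi(\delta_su,\delta_su')=s^kp_\psi(u,u')$.

**Lemma 3.** *There is a path-connected group $\Gamma$ of affine maps of $U$ with two properties.*

1. *For all non-null $\psi$ and all $\sigma\in\Gamma$, we have $p_\psi(\sigma u,\sigma u')=p_\psi(u,u')$.*
2. *The orbit $\Gamma0$ affinely spans $U$.*

*Proof.* We first check that the exponent $k$ in (7) equals $k_\psi$ in the last round. The curves $t\mapsto\delta_tu$ are admissible, and every admissible curve has the form $\delta_tu(t)$ with $u(t)$ polynomial. Hence $k$ is the smallest order of $\psi$ along admissible pairs. Since $\psi$ is not null, it has order at most $m$ along some line with direction $(u,u')\in U^2$. The pair $(t^du,t^du')$ is admissible, so $k\le dm<K$. Thus $k=k_\psi$.

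Let $E=(a,M)\in\mathcal E$. By Lemma 1, we have $a\in V_1$, $MV_j\subseteq V_{j+1}$ and $MU\subseteq U$. Therefore the limit

$$
\bar E(u)=\lim_{t\to0}t\,\delta_t^{-1}E(\delta_tu)=a+\sum_{j=1}^{d-1}\Pi_{j+1}M\Pi_ju
$$

exists. By (7) and the chain rule,

$$
t^{1-k}(E\psi)(\delta_tu,\delta_tu')\ \longrightarrow\ \nabla_1p_\psi(u,u')^\top\bar E(u)+\nabla_2p_\psi(u,u')^\top\bar E(u').
$$

Step 2 makes the left side $O(t)$, so the limit is zero. Let $\Gamma$ be the group generated by the flows of the fields $\bar E$. It is path-connected and has the first property.

The affine hull $R$ of $\Gamma0$ is a linear subspace invariant under $\Gamma$, so $\bar E(R)\subseteq R$ for all $E\in\mathcal E$. It contains $U_1=\mathcal E(V_0)$. Suppose it contains $U_j$, with $j<d$. Then it contains all the vectors

$$
\bar E(u)-\bar E(0)=\Pi_{j+1}Mu,\qquad u\in U_j,\quad E\in\mathcal E.
$$

These span $U_{j+1}$, because $V_{j+1}=V_j+\mathcal E(V_j)$ and $\mathcal E(V_{j-1})\subseteq V_j$. By induction, $R=U$. ∎

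### A.4 From symmetry to solutions

Let $\Omega$ be the interior in $U$ of the convex hull of $\Gamma0$. It is nonempty by Lemma 3. Remove from $\Omega$ the zeros of the initial forms of all non-null test functions that depend on one point only. The remaining set $\Omega'$ is open and dense in $\Omega$. We will show that $\bar x+\delta_tu$ is a solution for every $u\in\Omega'$ and all small $t>0$.

**Lemma 4 (Inequalities).** *For $u\in\Omega'$, we have $g_i(\bar x+\delta_tu)\le0$ for all $i$ and all small $t>0$.*

*Proof.* Finite convex functions are locally Lipschitz, so inactive constraints hold near $\bar x$. Let $g$ be an active constraint function with equation $P$. Let $\psi_0,\dots,\psi_r$ be its test functions in (4), and let $\rho\in\{1,\dots,r\}$ be the first index with $\psi_\rho(\bar x)\ne0$.

*The test functions control the size of $g$.* For $x$ near $\bar x$ and $\lambda=g(x)$, Taylor's formula applied to $P(x,\lambda)=0$ gives

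$$
\Big|\sum_{j=0}^\rho\psi_j(x)\lambda^j\Big|\le\tfrac12\,|\psi_\rho(x)\lambda^\rho|.
$$

If $\lambda\ne0$, the second largest term in magnitude is therefore at least $1/(2r)$ times the largest. Hence there are $i<j$ with $\psi_i(x)\psi_j(x)\neq0$ and

$$
\frac1{2r}\le\frac{|g(x)|}{|\psi_i(x)/\psi_j(x)|^{1/(j-i)}}\le2r.\tag{8}
$$

*The values of $g$ along an orbit are comparable.* Set $\Lambda=(4r)^{2r^2}$. Since $u\in\Omega$, there are $\sigma_1,\dots,\sigma_N\in\Gamma$ such that $u$ is interior to the convex hull of the points $\sigma_l(0)$. Fix $s\in(0,1/\Lambda)$ so small that

$$
u\in\operatorname{conv}\{\sigma_1(\delta_su),\dots,\sigma_N(\delta_su)\}.\tag{9}
$$

Choose a compact connected subset $W$ of the orbit of $\delta_su$ that contains $\delta_su$ and these $N$ points. By Lemma 3 and the choice of $u$, the initial form of each non-null $\psi_j$ is a nonzero constant on $W$.

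By (7), there is $t_0\in(0,1)$ such that the following holds for $0<t\le t_0$. As $w$ ranges over $W$, each $\psi_j(\bar x+\delta_tw)$ is either identically zero or within a factor $\sqrt2$ of a nonzero number independent of $w$. Decrease $t_0$ so that (8) applies at all these points. Every nonzero value of $|g(\bar x+\delta_tw)|$ is then within a factor $4r$ of one of at most $r^2$ positive numbers independent of $w$.

The set $\{g(\bar x+\delta_tw):w\in W\}$ is an interval, and its nonzero elements are bounded away from zero. If it contains a positive number, it therefore lies in $(0,\infty)$. Its logarithm is then covered by at most $r^2$ intervals of length $2\log(4r)$, so the ratio of its endpoints is at most $\Lambda$.

*Convexity gives the sign.* Put $f(t)=\max\{g(\bar x+\delta_tu),0\}$. By (9), convexity and the comparison just proved,

$$
f(t)\le\Lambda f(st)\qquad(0<t\le t_0).
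$$

Since $g$ is Lipschitz near $\bar x$ and $g(\bar x)=0$, we have $f(t)\le Ct$ for a constant $C$. Iterating gives $f(t)\le C(\Lambda s)^kt$ for every $k\ge1$. As $\Lambda s<1$, we conclude that $f(t)=0$. ∎

**Lemma 5 (Monotone equation).** *The map $\Phi$ vanishes on $\bar x+U$ near $\bar x$.*

*Proof.* Suppose that $\chi(z,z')=\langle\Phi(z),z'-z\rangle$ is not null, and let $p$ be its initial form. Passing to the limit in (7), we find that $p(u,\cdot)$ is affine and that

$$
p(u,u)=0,\qquad p(0,\cdot)=0,\qquad p(u,v)+p(v,u)\le0.
$$

The second identity uses $\Phi(\bar x)=0$, and the inequality uses monotonicity. Invariance gives $p(\sigma0,\cdot)=0$, and hence $p(u,\sigma0)\le0$, for every $\sigma\in\Gamma$. For $u\in\Omega$, the affine function $p(u,\cdot)$ is thus nonpositive on the open set $\Omega$ and zero at $u$, so it vanishes identically. Then $p=0$, a contradiction. Therefore $\chi$ is null.

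Now take a small $y\in U$ and any $v\in\mathbb R^d$. The function

$$
s\mapsto\langle\Phi(\bar x+sv)-\Phi(\bar x+y),\ sv-y\rangle
$$

is nonnegative, and it vanishes at $s=0$ because $\chi$ is null. Its derivative there is zero. Since $v$ is arbitrary,

$$
\Phi(\bar x+y)=-\partial\Phi(\bar x)^\top y.
$$

Each component of $\Phi$ is therefore linear in $y\in U$. If one were not null, its initial form would be a nonzero linear form invariant under $\Gamma$. Such a form vanishes on $\Gamma0$, which spans $U$, a contradiction. ∎

**Lemma 6 (Objective).** *We have $c\perp U$.*

*Proof.* Otherwise, let $k$ be the first index with $\Pi_kc\ne0$, and put $\ell(u)=c^\top\Pi_ku$. By Lemmas 4 and 5, the point $\bar x+\delta_tu$ is feasible for $u\in\Omega'$ and small $t>0$. Optimality of $\bar x$ gives $\ell\ge0$ on $\Omega'$. The closure of $\Omega'$ contains $\Gamma0$, so $\ell\ge0$ on this orbit.

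The initial form of $c^\top(z'-z)$ is $\ell(u'-u)$. Applying its invariance under $\sigma$ to the pair $(\sigma^{-1}0,0)$ gives $\ell(\sigma0)=-\ell(\sigma^{-1}0)$. Both $\ell(\sigma0)$ and $\ell(\sigma^{-1}0)$ are nonnegative, so both vanish. Since the orbit spans $U$, we get $\ell=0$, a contradiction. ∎

**Proof of Theorem 1, part 3.** Choose a basis of $U$ inside the open set $\Omega'$. By Lemmas 4 to 6, there is $t>0$ such that $\bar x+\delta_tu\in\operatorname{Sol}(\bar\theta)$ for every basis vector $u$. As $\delta_t$ is invertible on $U$, we obtain $U\subseteq\operatorname{lin}\operatorname{Sol}(\bar\theta)$. Lemma 2 concludes the proof. ∎

### A.5 Exactness and precision

**Proof of Theorem 2.** For part 1, fix $(r,m)$ and partition the parameters according to the signature of $(x(\theta),\theta)$. There are finitely many classes. By the Lebesgue density theorem, applied to measurable hulls, almost every parameter is a point of outer density one of its own class. Discard the exceptions for all pairs $(r,m)$. Their union is a null set.

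Let $\bar\theta$ be a remaining parameter at which $x$ is differentiable, and let $F$ be generated there. The function $H(\theta)=F(x(\theta),\theta)$ is differentiable at $\bar\theta$. By part 2 of Theorem 1, it vanishes on the class of $\bar\theta$ near that point. If $\partial H(\bar\theta)$ were nonzero, $H$ would be nonzero near $\bar\theta$ on an open cone with vertex $\bar\theta$. This would contradict density one. Hence $\partial H(\bar\theta)=0$, which is $A\,\partial x(\bar\theta)=B$.

For part 2, fix $(r,m)$ again. Derivatives of definable functions are definable, and each round is described by a first-order formula. The set of pairs $(\theta,x)$ with $x\in\operatorname{Sol}(\theta)$ and a given signature is therefore definable.

The $C^1$ cell decomposition theorem [8, Chapter 7] partitions these finitely many sets into finitely many cells lying over cells of $\mathbb R^n$. Each cell is built one coordinate at a time, from graphs of $C^1$ functions and bands between them. Discard the non-open cells of $\mathbb R^n$, for all $(r,m)$. Their union is a null set.

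Through every point of a remaining cell passes a $C^1$ section over its open base. Indeed, one follows each graph, keeps a fixed relative position in each bounded band, and keeps a fixed offset in each unbounded band. This section is a selection with constant signature. Part 2 of Theorem 1 and the chain rule give $A\,\partial x=B$.

In both cases, $AJ=B$ implies that the columns of $J-\partial x$ lie in $\ker A$. By part 3 of Theorem 1, they lie in $\operatorname{lin}\operatorname{Sol}(\theta)$, which is annihilated by $Q$. ∎

**Proof of Corollary 1.** The exact run makes finitely many zero tests, each on an analytic function of $x$. Those that vanish at $x^\star$ are $O(\eta)$ at $\hat x$, and the others stay bounded away from zero. For small $\eta_0$, induction along the run shows that the threshold $\sqrt\eta$ reproduces every decision. The two runs thus return the same program.

By Theorem 1, $A(x^\star,\theta)$ is injective. Hence $A^\dagger=(A^\top A)^{-1}A^\top$ and $J=A^\dagger B$ are analytic, and so locally Lipschitz, near $x^\star$. Since $J(x^\star,\theta)=\partial x^\star(\theta)$, the first bound follows.

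Finally, Taylor's formula gives

$$
F(\hat x,\theta)=-A(\hat x,\theta)(\hat x-x^\star)+O(\|\hat x-x^\star\|^2).
$$

Multiplying by $A(\hat x,\theta)^\dagger$ and using $A^\dagger A=I$ gives the second bound. ∎
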